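\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\AG}{\mathcal{A}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ri}{ri}
\let\epsilon\varepsilon

\begin{document}

\title{Second-Order Accuracy of Penalty-Based Smoothing over Polytopes:\\ Sharp Inertial Schedules and an Explicit $\OO(k^{-2})$ Method}
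\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of $\varphi(x)=\max_{\lambda\in Q}\sum_i\lambda_ig_i(x)$ on a Hilbert space, where $Q\subset\R^m_+$ is a polytope, the $g_i$ are convex with gradients Lipschitz on bounded sets, and a minimizer exists. Dual-penalty smoothing with parameter $\mu$ has a uniform error of order $\mu$. We show that, at the minimum and up to an additive constant, the error is $\OO(\mu^2)$ for Lipschitz penalties and $\OO(\mu^2\log^2\mu)$ for entropic ones. No growth condition, strict complementarity or constraint qualification is needed. This has two consequences. First, for the inertial system with damping $\alpha/t$, $\alpha\ge3$, Lipschitz penalties and a regular slowly decaying schedule $\mu(t)$, the trajectories converge weakly on every such problem if and only if $\int^\infty t\mu(t)^2\,dt<\infty$. Second, the $\OO(1/k)$ rate of smoothing methods can be improved on every such problem. Entropic smoothing with two values of $\mu$ achieves $\OO(k^{-4/3}\log^{2/3}k)$, and a scheme that also recenters the penalty achieves $\OO(k^{-2})$, the rate of smooth convex minimization. Here $k$ counts all gradients of smoothed objectives, and the constants depend on the problem. The schemes need only a bound on the distance to a solution and local Lipschitz bounds, and they solve no subproblem involving the Jacobian of $g$. The rate $\OO(k^{-2})$ carries over to convex programs with such data that have a KKT point, given a bound on a multiplier.
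\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space. Chebyshev scalarizations, finite-scenario robust models and exact penalty functions lead to problems of the form
\begin{equation}\label{eq:prob}
\min_{x\in\HH}\ \varphi(x):=\max_{\lambda\in Q}\sum_{i=1}^m\lambda_ig_i(x),
\end{equation}
with smooth convex functions $g_i$ and a compact convex set $Q\subset\R^m_+$. Given a strongly convex penalty $\D$ on $Q$, the smoothing technique of Nesterov \cite{Nes05} replaces $\varphi$ with
\[
\varphi_\mu(x):=\max_{\lambda\in Q}\Big\{\sum_{i=1}^m\lambda_ig_i(x)-\mu\D(\lambda)\Big\},\qquad\mu>0 .
\]
Adly, Maul\'en and Vilches \cite{AMV}, following Qu and Bian \cite{QB}, studied the system
\begin{equation}\label{eq:inertial}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla\varphi_{\mu(t)}(x(t))=0,\qquad t\ge t_0>0 .
\end{equation}
For nonincreasing $\mu$ with $\int^\infty t\mu(t)\,dt<\infty$, they obtained the rate $\OO(t^{-2})$ when $\alpha\ge3$ and weak convergence when $\alpha>3$. The first problem they leave open is a discrete counterpart. The difficulty is that an explicit step on $\varphi_\mu$ has size of order $\mu$. After $k$ accelerated steps the usual error bound is of order $1/(\mu k^2)+\mu$, which is at best $1/k$. Thus the rate of the differential equation seems to be lost in discretization.

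Both the integrability condition and the rate $1/k$ come from charging the full smoothing error, which has order $\mu$. We show that this is wasteful whenever $Q$ is a polytope, as it is in the Chebyshev and moment-constrained models of \cite{AMV}. To first order, smoothing only adds a constant to the objective and displaces each minimizer by a small vector. The constant is irrelevant, and the displacement can be undone cheaply at the end of the computation. What remains is of second order. This holds however flat the $g_i$ are and however degenerate the solution is.

Several approaches to rates better than $1/k$ are known. The gradient mapping for minimax problems \cite[Section~2.3]{Nes18} gives $\OO(k^{-2})$, but each iteration solves a quadratic program built from all $m$ gradients. Accelerated augmented Lagrangian methods for nonlinear constraints \cite{He} also solve a subproblem at each iteration. The sliding method of Zhang and Lan \cite{ZL} reaches accuracy $\epsilon$ with $\OO(\epsilon^{-1/2})$ Jacobian evaluations, but it uses $\OO(\epsilon^{-1})$ Jacobian--vector products. Xu \cite{Xu} comes close to the smooth rate for a small number of constraints by using cutting planes in the dual. Other results rely on further structure: an assumed primal or dual error bound \cite{XYLY,WYLN}, linear programs \cite{AHLL}, or a linear coupling between primal and dual variables \cite{SCKR,CSR}. Bach \cite{Bach} obtained the exponent $4/3$, and higher ones, by Richardson extrapolation of a smoothed polyhedral term, under nondegeneracy and higher smoothness assumptions. To our knowledge, no method using only explicit smoothed gradient steps was known to achieve $\OO(k^{-2})$ on every finite maximum of smooth convex functions that has a minimizer. The constant in such a result has to depend on the problem, because of the $\Omega(1/k)$ lower bounds of Ouyang and Xu \cite{OX}, whose examples grow with $k$.

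Throughout, $Q$ is a polytope, the gradients $\nabla g_i$ are Lipschitz on bounded sets, and $\varphi$ has a minimizer. Our contributions are the following.
\begin{itemize}[leftmargin=2em]
\item We prove that $\inf\varphi_\mu=\min\varphi-\mu\D^*+\OO(\mu^2)$ for Lipschitz penalties, where $\D^*$ is the least penalty of an optimal multiplier. Entropic penalties cost a factor $\log^2\mu$. For the latter, we also show that an approximate minimizer of $\varphi_\mu$ in a fixed ball lies close to a point where $\varphi$ is minimized with the same second-order accuracy (Theorem~\ref{t:second}).

\item For $\alpha\ge3$, Lipschitz penalties and the regular schedules of Hypothesis~\ref{h:mu}, we show that $\int^\infty t\mu(t)^2dt<\infty$ is necessary and sufficient for the trajectories of \eqref{eq:inertial} to converge weakly on all problems (Theorems~\ref{t:conv} and~\ref{t:sharp}). For $\mu(t)=ct^{-r}$ with $0<r\le2$, the condition is $r>1$, also for entropic penalties. The condition of \cite{AMV} is $r>2$.

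\item We give explicit methods with rates $\OO(k^{-4/3}\log^{2/3}k)$ for a fixed entropic penalty (Theorem~\ref{t:two}) and $\OO(k^{-2})$ for a recentered penalty (Theorem~\ref{t:main}). Each step evaluates $g$, one penalized maximizer and one combination $\sum_i\lambda_i\nabla g_i$. The constants depend on the problem, but the methods use only a distance bound and local Lipschitz bounds. The exponent $2$ is the optimal worst-case exponent already for one smooth function \cite{Nes18}.
\end{itemize}

Some of the ingredients are classical. We rely on Hoffman's bound \cite{Hof}. Recentering a quadratic penalty is the method of multipliers, whose linear dual convergence under an error bound goes back to Rockafellar \cite{Roc}; it is combined with accelerated smoothing in \cite{TAFC}. The selection of a relative interior multiplier by the entropy appears for linear programs in \cite{CSM}. The energy of Section~\ref{s:dyn} is that of \cite{SBC,ACPR}, with a moving reference point in the spirit of \cite{AC}. The main new ingredient is Proposition~\ref{p:recover}, which takes the place of a primal error bound and holds for every problem in our class.

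Section~\ref{s:prelim} establishes second-order accuracy. Section~\ref{s:dyn} treats the inertial system and Section~\ref{s:alg} the algorithms. Section~\ref{s:app} gives applications. The appendix contains two auxiliary facts and the counterexample.

\section{Mathematical Preliminaries and Second-Order Accuracy}\label{s:prelim}

\subsection{Preliminaries and notation}

The space $\R^m$ carries the Euclidean norm, $\Delta_m$ is the probability simplex, and $\ri$ denotes the relative interior. We write $g=(g_1,\dots,g_m)$ and
\[
\Lag(x,\lambda):=\langle\lambda,g(x)\rangle,\qquad\nabla\Lag(x,\lambda):=\sum_{i=1}^m\lambda_i\nabla g_i(x).
\]

\begin{hypothesis}\label{h:data}
The set $Q\subset\R^m_+$ is a nonempty polytope. Each $g_i$ is convex and Fr\'echet differentiable, with a gradient that is Lipschitz on bounded sets. The set $S:=\argmin\varphi$ is nonempty.
\end{hypothesis}

This hypothesis is in force in the whole paper. Let $\varphi^*:=\min\varphi$, and let
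\[
\Lambda:=\{\lambda\in Q:\ \Lag(x,\lambda)\ge\varphi^*\ \text{for all }x\in\HH\}
\]
be the set of optimal multipliers. For every $x^*\in S$, convexity gives
\begin{equation}\label{eq:Lambda}
\Lambda=\{\lambda\in Q:\ \nabla\Lag(x^*,\lambda)=0,\ \Lag(x^*,\lambda)=\varphi^*\}.
\end{equation}
This set is nonempty because $0\in\partial\varphi(x^*)$. It is the intersection of $Q$ with an affine subspace, and hence a polytope.

By a \emph{penalty} we mean a continuous, nonnegative, $\sigma$-strongly convex function $\D$ on $Q$, with $\sigma\in(0,1]$. Let $\lambda^\mu(x)$ be the maximizer in the definition of $\varphi_\mu(x)$. By \cite[Proposition~2.1]{AMV},
\begin{equation}\label{eq:basic}
0\le\varphi-\varphi_\mu\le\mu\max_Q\D,\qquad
\nabla\varphi_\mu(x)=\nabla\Lag(x,\lambda^\mu(x)),\qquad
\partial_\mu\varphi_\mu(x)=-\D(\lambda^\mu(x)).
\end{equation}
Let $\lambda^\dagger$ be the minimizer of $\D$ on $\Lambda$, and put $\D^*:=\D(\lambda^\dagger)$. We measure progress by the \emph{corrected gap}
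\[
Z_\mu(x):=\varphi_\mu(x)-\varphi^*+\mu\D^*,\qquad Z_0:=\varphi-\varphi^* .
\]
It is jointly convex in $(x,\mu)$, as a maximum of convex functions. Strong concavity in $\lambda$ and the inequality $\Lag(x,\lambda^\dagger)\ge\varphi^*$ give
\begin{equation}\label{eq:dual}
Z_\mu(x)\ge\frac{\sigma\mu}{2}\|\lambda^\mu(x)-\lambda^\dagger\|^2\ge0 .
\end{equation}

Write $Q=\{\lambda\in E:c_j(\lambda)\ge0,\ j=1,\dots,q\}$, with $E$ an affine subspace and $c_j$ affine. A penalty is \emph{entropic} if it is the sum of $\sum_jc_j\log c_j$ and an affine function. Every polytope has such a penalty (Appendix~\ref{a:ent}). On $\Delta_m$ this includes the Kullback--Leibler divergence, for which $\varphi_\mu$ is the log-sum-exp function.

\begin{hypothesis}\label{h:pen}
The penalty $\D$ is either Lipschitz on $Q$, in which case $\ell(\mu):=1$, or entropic, in which case $\ell(\mu):=\log(1/\mu)$.
\end{hypothesis}

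In both cases there is a constant $C_\D$ such that
\begin{equation}\label{eq:modulus}
|\D(\lambda)-\D(\lambda')|\le C_\D\big(\ell(\mu)\|\lambda-\lambda'\|+\mu\big)\qquad(\lambda,\lambda'\in Q,\ 0<\mu\le1/e).
\end{equation}
For an entropic penalty we also have $\lambda^\dagger\in\ri\Lambda$. Both facts are checked in Appendix~\ref{a:ent}.

We now fix the local constants. Let $x^*\in S$ and $x_0\in\HH$. Let $X$ be the closed ball with center $x_0$ and radius $R\ge\|x^*-x_0\|+1$, and let $X^+$ be the concentric ball of radius $R+1$. Choose $M\ge1$ such that, on $X^+$, the map $g$ is $M$-Lipschitz and each $\nabla\Lag(\cdot,\lambda)$, $\lambda\in Q$, is $M$-Lipschitz and bounded by $M$. Let $d\ge1$ be an upper bound on the diameter of $Q$.

\subsection{Second-order accuracy}

For $\lambda\in Q$ define the residual
\[
r(\lambda):=\|\nabla\Lag(x^*,\lambda)\|+\varphi^*-\Lag(x^*,\lambda)\ge0 .
\]
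Polyhedrality enters through the following lemma.

\begin{lemma}\label{l:hoffman}
There is $H\ge1$ such that $\dist(\lambda,\Lambda)\le Hr(\lambda)$ on $Q$, and such that every $\lambda\in Q\setminus\Lambda$ can be written as
\begin{equation}\label{eq:split}
\lambda=(1-s)\lambda^*+s\lambda',\qquad s\in(0,1],\quad\lambda^*\in\Lambda,\quad\lambda'\in Q,\quad r(\lambda')\ge1/H .
\end{equation}
\end{lemma}

\begin{proof}
Hoffman's theorem \cite{Hof} bounds the distance to the solution set of a consistent finite linear system by a multiple of the residual. The vectors $\nabla g_i(x^*)$ span a finite-dimensional space, so it applies to \eqref{eq:Lambda} and gives the first claim.

For $\lambda\in Q$, let $s(\lambda)$ be the least $s\in[0,1]$ such that $\lambda\in(1-s)\Lambda+sQ$. This function is the lower envelope of the polytope $\operatorname{conv}\big((\Lambda\times\{0\})\cup(Q\times\{1\})\big)$. It is therefore piecewise affine and Lipschitz on $Q$, and it vanishes exactly on $\Lambda$. After enlarging $H$, we obtain $s(\lambda)\le Hr(\lambda)$. In a decomposition with $s=s(\lambda)>0$, the identity \eqref{eq:Lambda} gives $r(\lambda)=s\,r(\lambda')$. Hence $r(\lambda')\ge1/H$.
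\end{proof}

A small displacement of $x^*$ cancels the first-order effect of the penalty.

\begin{proposition}\label{p:shift}
Let $\D$ be a penalty and let $a,b\ge0$ satisfy $\D(\lambda)\ge\D^*-a\dist(\lambda,\Lambda)-b$ on $Q$. If $\mu aH\le1$, then there is $u\in X$ with
\[
\|u-x^*\|\le\mu aH,\qquad Z_\mu(u)\le\mu b+\frac M2(\mu aH)^2 .
\]
\end{proposition}

\begin{proof}
Put $\tau:=\mu aH\le1$. Apply the minimax theorem on the product of $Q$ and the ball of radius $\tau$ in the span of the $\nabla g_i(x^*)$. It gives $v$ with $\|v\|\le\tau$ and
\begin{align*}
\max_{\lambda\in Q}\big\{\Lag(x^*,\lambda)+\langle\nabla\Lag(x^*,\lambda),v\rangle-\mu\D(\lambda)\big\}
&=\max_{\lambda\in Q}\big\{\Lag(x^*,\lambda)-\tau\|\nabla\Lag(x^*,\lambda)\|-\mu\D(\lambda)\big\}\\
&\le\max_{\lambda\in Q}\big\{\varphi^*-\tau r(\lambda)-\mu\D(\lambda)\big\}.
\end{align*}
Since $\tau r(\lambda)\ge\mu a\dist(\lambda,\Lambda)$, the last expression is at most $\varphi^*-\mu\D^*+\mu b$. Take $u:=x^*+v$. The linearization error of each $\Lag(\cdot,\lambda)$ at $u$ is at most $M\tau^2/2$.
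\end{proof}

We next go back from the smoothed problem to the original one. For $\delta\in(0,1/2]$, call $\lambda^\circ\in\Lambda$ \emph{$\delta$-central} if
\[
\lambda^\circ\in\delta\lambda^*+(1-\delta)\Lambda\qquad\text{for every }\lambda^*\in\Lambda .
\]
By convexity, such a point is also $\theta$-central for $\theta\le\delta$. If $\lambda^\dagger\in\ri\Lambda$ and $\delta$ is small enough, then all points of $\Lambda$ within distance $\delta$ of $\lambda^\dagger$ are $\delta$-central.

The assumption of the next result allows $\varphi(x)-\varphi^*$ to be of order $\sqrt\epsilon$. The conclusion is that a move of length $\OO(\sqrt\epsilon)$ reduces this gap to $\OO(\epsilon)$. The point $x$ need not be close to $S$.

\begin{proposition}\label{p:recover}
Let $\lambda^\circ$ be $\delta$-central, $x\in X$ and $\epsilon\ge0$. Suppose that
\begin{equation}\label{eq:AL}
\Lag(x,\lambda)-\varphi^*\le\epsilon+\|\lambda-\lambda^\circ\|^2\qquad\text{for all }\lambda\in Q .
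\end{equation}
Then there is $y$ with $\|y-x\|\le1$ and
\[
\varphi(y)-\varphi^*+\|y-x\|^2\le\frac{3\epsilon}{\theta},\qquad\text{where}\quad
\theta:=\min\Big\{\delta,\frac{c^2}{8Md^2}\Big\},\quad c:=\frac1{4MH^2R}.
\]
\end{proposition}

\begin{proof}
Put $F(\lambda):=\Lag(x,\lambda)-\varphi^*$ and $G(\lambda):=\nabla\Lag(x,\lambda)$. Both maps are affine, and $F\ge0$ on $\Lambda$. We claim that
\begin{equation}\label{eq:claim}
\Phi(\lambda):=F(\lambda)-\frac1{4M}\|G(\lambda)\|^2\le\frac{3\epsilon}{2\theta}\qquad\text{for all }\lambda\in Q .
\end{equation}

\emph{Step 1: an upper bound for $F$.} Decompose $\lambda$ as in \eqref{eq:split}, or take $s=0$ and $\lambda^*=\lambda$ if $\lambda\in\Lambda$. Write $\lambda^\circ=\theta\lambda^*+(1-\theta)\lambda^{**}$ with $\lambda^{**}\in\Lambda$. The point
\[
\tilde\lambda:=\theta\lambda+(1-\theta)\lambda^{**}=\lambda^\circ+\theta(\lambda-\lambda^*)
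\]
belongs to $Q$. It satisfies $F(\tilde\lambda)\ge\theta F(\lambda)$ and $\|\tilde\lambda-\lambda^\circ\|\le\theta sd$. Applying \eqref{eq:AL} to $\tilde\lambda$ yields
\begin{equation}\label{eq:Fbound}
F(\lambda)\le\frac\epsilon\theta+\theta d^2s^2 .
\end{equation}
In particular, $F\le\epsilon/\theta$ on $\Lambda$, which proves \eqref{eq:claim} there. For $\lambda^*\in\Lambda$, a gradient step gives
\[
\varphi^*\le\Lag\big(x-G(\lambda^*)/M,\lambda^*\big)\le\Lag(x,\lambda^*)-\frac1{2M}\|G(\lambda^*)\|^2 ,
\]
and therefore
\begin{equation}\label{eq:Gbound}
\|G(\lambda^*)\|^2\le2M\epsilon/\theta .
\end{equation}

\emph{Step 2: a lower bound for $G$.} Let $\lambda\notin\Lambda$. If $F(\lambda')<0$, then $F(\lambda)\le F(\lambda^*)\le\epsilon/\theta$, and \eqref{eq:claim} holds. So assume $F(\lambda')\ge0$. Put $\tau:=1/(MH)\le1$. Choose $u\in X$ with $\|u-x^*\|\le\tau$ and $\langle\nabla\Lag(x^*,\lambda'),u-x^*\rangle=-\tau\|\nabla\Lag(x^*,\lambda')\|$. Then
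\[
\Lag(u,\lambda')\le\varphi^*-\tau r(\lambda')+\frac M2\tau^2\le\varphi^*-\frac1{2MH^2}.
\]
Since $\Lag(x,\lambda')\ge\varphi^*$ and $\|x-u\|\le2R$, convexity of $\Lag(\cdot,\lambda')$ gives $\|G(\lambda')\|\ge c$. From $sG(\lambda')=G(\lambda)-(1-s)G(\lambda^*)$ and \eqref{eq:Gbound}, we deduce
\[
s^2c^2\le2\|G(\lambda)\|^2+4M\epsilon/\theta .
\]
By the choice of $\theta$,
\[
\theta d^2s^2\le\frac{s^2c^2}{8M}\le\frac1{4M}\|G(\lambda)\|^2+\frac\epsilon{2\theta}.
\]
Together with \eqref{eq:Fbound}, this proves \eqref{eq:claim}.

\emph{Step 3: the correction.} Let $\bar\lambda$ maximize $\Phi$ on $Q$, and put $v:=-G(\bar\lambda)/(2M)$, so that $\|v\|\le1/2$. The optimality condition says that $\bar\lambda$ also maximizes $F(\lambda)+\langle G(\lambda),v\rangle$ on $Q$. This maximum equals $\Phi(\bar\lambda)-M\|v\|^2$. Consequently,
\[
\varphi(x+v)-\varphi^*\le\Phi(\bar\lambda)-M\|v\|^2+\frac M2\|v\|^2\le\frac{3\epsilon}{2\theta}-\frac12\|v\|^2 .
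\]
Since $\varphi(x+v)\ge\varphi^*$, the point $y:=x+v$ has the required properties.
\end{proof}

\begin{theorem}\label{t:second}
Assume Hypotheses~\ref{h:data} and~\ref{h:pen}. There are $C>0$ and $\bar\mu\in(0,1/e]$ such that the following hold for $0<\mu\le\bar\mu$.
\begin{enumerate}[label={\rm(\roman*)}]
\item There is $u_\mu\in X$ with $\|u_\mu-x^*\|\le C\mu\ell(\mu)$ and $Z_\mu(u_\mu)\le C\mu^2\ell(\mu)^2$. In particular,
\[
0\le\inf\varphi_\mu-\varphi^*+\mu\D^*\le C\mu^2\ell(\mu)^2 .
\]
\item If $\D$ is entropic, then for every $x\in X$ there is $y$ with $\|y-x\|\le1$ and
\[
\varphi(y)-\varphi^*+\|y-x\|^2\le C\big(Z_\mu(x)+\mu^2\ell(\mu)^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply \eqref{eq:modulus} to $\lambda$ and its projection onto $\Lambda$. This shows that Proposition~\ref{p:shift} applies with $a=C_\D\ell(\mu)$ and $b=C_\D\mu$ when $\mu$ is small. With \eqref{eq:dual}, we obtain (i).

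For (ii), the definition of $\varphi_\mu$, \eqref{eq:modulus} and Young's inequality give
\[
\Lag(x,\lambda)-\varphi^*\le Z_\mu(x)+\mu\big(\D(\lambda)-\D^*\big)\le Z_\mu(x)+C\mu^2\ell(\mu)^2+\|\lambda-\lambda^\dagger\|^2 .
\]
Since $\lambda^\dagger\in\ri\Lambda$, Proposition~\ref{p:recover} applies with $\lambda^\circ=\lambda^\dagger$.
\end{proof}

\begin{remark}\label{r:poly}
The theorem fails for general compact convex sets. Take $\HH=\R$, $g(x)=(x,0,x^2/2)$, $Q=\{\lambda\in\R^3_+:\lambda_2^2\le\lambda_1\le1,\ \lambda_3=1\}$ and $\D(\lambda)=\frac12\|\lambda-(0,1,1)\|^2$. Then $\varphi^*=0$ and $\Lambda=\{(0,0,1)\}$. Testing with $\lambda=(\mu^{2/3},\mu^{1/3},1)$ gives $\inf Z_\mu\ge(\frac12-o(1))\mu^{4/3}$.
\end{remark}

\section{Inertial Dynamics with Slowly Vanishing Smoothing}\label{s:dyn}

By \cite[Theorem~3.1]{AMV}, the Cauchy problem for \eqref{eq:inertial} has a unique global $C^2$ solution for every positive $C^1$ schedule. We consider the following schedules.

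\begin{hypothesis}\label{h:mu}
The function $\mu\colon[t_0,\infty)\to(0,\infty)$ is $C^2$, nonincreasing and tends to zero. The function
\[
\eta(t):=\mu(t)+\frac t2\dot\mu(t)=\frac1{2t}\frac{d}{dt}\big(t^2\mu(t)\big)
\]
is nonnegative and nonincreasing.
\end{hypothesis}

This includes $\mu(t)=ct^{-r}$ for $0<r\le2$. Since $t^2\mu(t)$ is nondecreasing, all these schedules satisfy $\int^\infty t\mu(t)\,dt=\infty$, so none of them is covered by \cite{AMV,QB}.

\subsection{Asymptotic convergence}

Let $x(\cdot)$ solve \eqref{eq:inertial}, and write $\lambda(t):=\lambda^{\mu(t)}(x(t))$ and $Z(t):=Z_{\mu(t)}(x(t))$. We compare $x(t)$ with an approximate minimizer for the parameter $\eta(t)$, rather than $\mu(t)$.

Fix $x^*\in S$. Define $U\colon[0,\bar\mu]\to X$ by $U(0)=x^*$, by $U(\eta_j)=u_{\eta_j}$ at the nodes $\eta_j=2^{-j}\bar\mu$, and by affine interpolation between the nodes. By Theorem~\ref{t:second}(i), the increments of $U$ are summable, so $U$ is absolutely continuous. Joint convexity of the corrected gap gives
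\begin{equation}\label{eq:U}
Z_\eta(U(\eta))\le C\eta^2\ell(\eta)^2\qquad(0\le\eta\le\bar\mu),
\end{equation}
where the right-hand side is read as zero at $\eta=0$. Choose $t_1$ with $\mu(t_1)\le\bar\mu$, and put $u(t):=U(\eta(t))$ for $t\ge t_1$. Since $\eta$ is monotone and tends to zero, $u$ is locally absolutely continuous, $\int_{t_1}^\infty\|\dot u\|<\infty$ and $u(t)\to x^*$. Set
\[
\mathcal E(t):=t^2Z(t)+\frac12\big\|2(x(t)-u(t))+t\dot x(t)\big\|^2+(\alpha-3)\|x(t)-u(t)\|^2 .
\]

\begin{proposition}\label{p:energy}
Assume Hypotheses~\ref{h:data}--\ref{h:mu} and $\alpha\ge3$. Then, for almost every $t\ge t_1$,
\begin{equation}\label{eq:energy}
\dot{\mathcal E}\le Ct\eta^2\ell(\eta)^2+C\|\dot u\|(1+\mathcal E).
\end{equation}
Moreover, if $t^2\mu(t)\to\infty$, then $Z(t)=o(\mu(t))$ and $\lambda(t)\to\lambda^\dagger$.
\end{proposition}

\begin{proof}
Write $\beta:=\D(\lambda)-\D^*$ and $\xi:=\nabla\Lag(x,\lambda)$. By \eqref{eq:basic}, $\dot Z=\langle\xi,\dot x\rangle-\dot\mu\beta$. Using \eqref{eq:inertial}, we find
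\[
\dot{\mathcal E}=2tZ-t^2\dot\mu\beta+2t\langle\xi,u-x\rangle-(\alpha-3)t\|\dot x\|^2-2\big\langle(\alpha-1)(x-u)+t\dot x,\dot u\big\rangle .
\]
The last term is at most $C\|\dot u\|\sqrt{\mathcal E}$. Since $\Lag(x,\lambda)=\varphi^*+Z+\mu\beta$, convexity gives
\[
\langle\xi,u-x\rangle\le\Lag(u,\lambda)-\varphi^*-Z-\mu\beta .
\]
The first three terms therefore add up to at most
\[
2t\big(\Lag(u,\lambda)-\varphi^*-\eta\beta\big)\le2tZ_\eta(u).
\]
Now \eqref{eq:U} proves \eqref{eq:energy}. Gronwall's lemma yields
\begin{equation}\label{eq:gron}
t^2Z(t)\le\mathcal E(t)\le C\Big(1+\int_{t_1}^ts\,\eta(s)^2\ell(\eta(s))^2\,ds\Big).
\end{equation}
We have $t^2\mu(t)\ge2\int_{t_1}^ts\eta(s)\,ds$ and $\eta\ell(\eta)^2\to0$. If $t^2\mu(t)\to\infty$, the right-hand side of \eqref{eq:gron} is thus $o(t^2\mu(t))$. The last claim follows from \eqref{eq:dual}.
\end{proof}

\begin{theorem}\label{t:conv}
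Assume Hypotheses~\ref{h:data}--\ref{h:mu}, $\alpha\ge3$ and
\begin{equation}\label{eq:square}
\int^\infty t\,\mu(t)^2\ell(\mu(t))^2\,dt<\infty .
\end{equation}
Then every solution of \eqref{eq:inertial} has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item $Z(t)=\OO(t^{-2})$ and $\|\lambda(t)-\lambda^\dagger\|=\OO\big(t^{-1}\mu(t)^{-1/2}\big)$.
\item $x(t)$ converges weakly to a point of $S$.
\item If $\D$ is entropic, then $\varphi(\prox_\varphi x(t))-\varphi^*=\OO(t^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\eta\le\mu$, and $s\mapsto s\ell(s)$ is nondecreasing on $(0,1/e]$. Hence \eqref{eq:gron} shows that $\mathcal E$ is bounded, and (i) follows with \eqref{eq:dual}. The vector $2x+t\dot x=t^{-1}\frac d{dt}(t^2x)$ is bounded, and therefore so are $x$ and $t\dot x$. By \eqref{eq:basic}, $\varphi(x(t))\to\varphi^*$, so all weak sequential cluster points belong to $S$.

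For (ii) we use the argument of \cite{JR,BFN}. By \eqref{eq:energy}, the positive part of $\dot{\mathcal E}$ is integrable, so $\mathcal E$ has a limit for each choice of $x^*\in S$. Since $u(t)\to x^*$,
\[
\mathcal E(t)=\Xi(t)-2\big\langle(\alpha-1)x(t)+t\dot x(t),x^*\big\rangle+(\alpha-1)\|x^*\|^2+o(1),
\]
where $\Xi$ does not depend on $x^*$. Let $x_1^*,x_2^*$ be weak sequential cluster points, and put $h(t):=\langle x(t),x_1^*-x_2^*\rangle$. Subtracting the two energies shows that $(\alpha-1)h+t\dot h=t^{2-\alpha}\frac d{dt}(t^{\alpha-1}h)$ converges. Hence $h$ converges, which forces $\|x_1^*-x_2^*\|^2=0$.

For (iii), choose $X$ so that it contains the trajectory. Monotonicity and \eqref{eq:square} give $\mu^2\ell(\mu)^2=\OO(t^{-2})$. For every $y$ we have $\varphi(\prox_\varphi x)\le\varphi(y)+\frac12\|y-x\|^2$, so (iii) follows from (i) and Theorem~\ref{t:second}(ii).
\end{proof}

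\subsection{Sharpness of the schedule condition}

\begin{theorem}\label{t:sharp}
Let $\mu$ satisfy Hypothesis~\ref{h:mu} and $\int^\infty t\mu(t)^2dt=\infty$. Let $Q=\Delta_2$, and let $\D$ be either $\frac12\|\lambda-(\frac12,\frac12)\|^2$ or $\sum_i\lambda_i\log(2\lambda_i)$. There are convex functions $g_1,g_2$ on $\R^2$, with globally Lipschitz gradients and with $S$ a compact segment, such that no solution of \eqref{eq:inertial} converges, for any $\alpha\ge3$.
\end{theorem}

The proof is in Appendix~\ref{a:sharp}. For Lipschitz penalties, Theorems~\ref{t:conv} and~\ref{t:sharp} determine exactly which schedules in Hypothesis~\ref{h:mu} guarantee convergence. For entropic penalties they do so up to a logarithm.

\section{Accelerated Algorithms}\label{s:alg}

The algorithms of this section use $x_0$, $R$ and $M$, and no other information about the $g_i$ beyond the evaluation of smoothed gradients. For $0<\mu\le1$, the proof of \cite[Proposition~2.2]{AMV} shows that $\nabla\varphi_\mu$ is Lipschitz on $X^+$ with constant
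\[
M+\frac{M^2}{\sigma\mu}\le L:=\frac{2M^2}{\sigma\mu}.
\]

We use the standard accelerated projected gradient method \cite{AT}. Let $B\subset X^+$ be the closed ball with center $z$ and radius $\varrho$. Start from $w_0=z_0=z$, and for $k=0,\dots,N-1$ set
\begin{equation}\label{eq:AG}
y_k=\frac{kw_k+2z_k}{k+2},\qquad
z_{k+1}=\proj_B\Big(z_k-\frac{k+1}{2L}\nabla\varphi_\mu(y_k)\Big),\qquad
w_{k+1}=\frac{kw_k+2z_{k+1}}{k+2}.
\end{equation}
Denote the output $w_N$ by $\AG(\D,\mu,z,\varrho,N)$. Each iteration of \eqref{eq:AG} counts as one \emph{step}. We recall in Appendix~\ref{a:AG} that
\begin{equation}\label{eq:AGrate}
\varphi_\mu(w_N)-\varphi_\mu(u)\le\frac{4M^2\|u-z\|^2}{\sigma\mu N^2}\qquad\text{for every }u\in B .
\end{equation}

A very small value of $\mu$ makes the steps very short. They are nevertheless long enough to carry out the correction of Proposition~\ref{p:recover}.

\begin{lemma}\label{l:finish}
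Let $x\in X$, and suppose that $\|y-x\|\le1$ and $\varphi(y)-\varphi^*+\|y-x\|^2\le\epsilon$. Then $\hat x:=\AG(\D,N^{-2},x,1,N)$ satisfies
\[
\varphi(\hat x)-\varphi^*\le\frac{4M^2}\sigma\,\epsilon+\frac{\max_Q\D}{N^2}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:AGrate} with $u=y$ and $\mu N^2=1$, and use the first bound in \eqref{eq:basic}.
\end{proof}

\subsection{A fixed penalty with two smoothing parameters}

\begin{theorem}\label{t:two}
Assume Hypothesis~\ref{h:data}, and let $\D$ be entropic. For $N\ge3$, set
\[
\mu:=(N\log N)^{-2/3},\qquad x:=\AG(\D,\mu,x_0,R,N),\qquad\hat x:=\AG(\D,N^{-2},x,1,N).
\]
Then $\varphi(\hat x)-\varphi^*\le CN^{-4/3}\log^{2/3}N$, where $C$ depends on the problem but not on $N$.
\end{theorem}

\begin{proof}
It suffices to consider large $N$. By \eqref{eq:AGrate} with $u=u_\mu$ and Theorem~\ref{t:second}(i),
\[
Z_\mu(x)\le C\Big(\frac1{\mu N^2}+\mu^2\log^2\mu\Big).
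\]
Both terms are $\OO(N^{-4/3}\log^{2/3}N)$. Theorem~\ref{t:second}(ii) and Lemma~\ref{l:finish} complete the proof.
\end{proof}

\subsection{Recentering the penalty}

The error in Proposition~\ref{p:shift} is proportional to $a^2$. For a quadratic penalty, $a$ is the distance from its center to $\Lambda$. Moving the center therefore reduces the error while $\mu$ stays large. Proposition~\ref{p:recover} requires the center to approach a central point of $\Lambda$, and an initial entropic stage ensures this.

\medskip
\noindent\textbf{Algorithm.} Given an integer $J\ge1$, put $N:=8^J$ and $\mu_j:=2^{j-J}$. Let $\D_0$ be an entropic penalty.
\begin{enumerate}[label=\arabic*.]
\item For $j=0,1,\dots,J$, compute
\[
x^j:=\AG(\D_j,\mu_j,x_0,R,\mu_jN),\qquad
p^j:=\operator@{argmax}_{\lambda\in Q}\big\{\Lag(x^j,\lambda)-\mu_j\D_j(\lambda)\big\},
\]
and set $\D_{j+1}(\lambda):=\frac12\|\lambda-p^j\|^2$, with $\sigma=1$.
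\item Return $\hat x:=\AG(\D_{J+1},N^{-2},x^J,1,N)$ and $p^J$.
\end{enumerate}

The algorithm takes fewer than $3N$ steps, together with $J+1$ further evaluations of a maximizer. In part~1 the smoothing parameter \emph{increases}, from $N^{-1/3}$ to $1$. This is what removes the need to know $H$: all but a bounded number of stages contract the dual error, and the remaining ones do not expand it.

\begin{theorem}\label{t:main}
Assume Hypothesis~\ref{h:data}. There is a constant $C$, depending on the problem but not on $J$, such that
\[
\varphi(\hat x)-\varphi^*\le\frac C{N^2},\qquad\dist(p^J,\Lambda)\le\frac CN .
\]
As $J\to\infty$, the multiplier $p^J$ converges to the minimizer $\lambda^\dagger$ of $\D_0$ on $\Lambda$. If the algorithm is run for $J=1,2,\dots$ in succession, the last output available after $k$ steps satisfies $\varphi(\hat x)-\varphi^*=\OO(k^{-2})$.
\end{theorem}

\begin{proof}
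Since $\hat x\in X^+$ and $p^J\in Q$, it suffices to consider large $J$. Put $\pi^{-1}:=\lambda^\dagger$, and for $0\le j\le J$ define
\[
\pi^j:=\proj_\Lambda(p^j),\qquad e_j:=\|p^j-\pi^{j-1}\| .
\]
Since $\pi^{j-1}\in\Lambda$ and the projection is nonexpansive,
\begin{equation}\label{eq:ej}
\dist(p^j,\Lambda)\le e_j,\qquad\|\pi^j-\pi^{j-1}\|\le e_j .
\end{equation}
We will use the identity $\mu_j^2N=2^J4^j$.

\emph{Step 1: the entropic stage.} Combining \eqref{eq:dual}, \eqref{eq:AGrate} and Theorem~\ref{t:second}(i) gives
\begin{equation}\label{eq:e0}
e_0^2\le C\Big(\mu_0\log^2\mu_0+\frac1{(\mu_0^2N)^2}\Big)\le CJ^22^{-J}.
\end{equation}

\emph{Step 2: one quadratic stage.} Let $1\le j\le J$ and $a:=\dist(p^{j-1},\Lambda)\le\min\{e_{j-1},d\}$. In this step the corrected gap refers to $\D_j$. The minimizer of $\D_j$ on $\Lambda$ is $\pi^{j-1}$, and $\D_j^*=a^2/2$. By \eqref{eq:dual} and \eqref{eq:AGrate}, for every $u\in X$,
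\begin{equation}\label{eq:stage}
e_j^2\le\frac2{\mu_j}Z_{\mu_j}(x^j)\le\frac{8M^2R^2}{(\mu_j^2N)^2}+\frac2{\mu_j}Z_{\mu_j}(u).
\end{equation}
For $u=x^*$ we have $Z_{\mu_j}(u)\le\mu_j\D_j^*$, so the last term is at most $a^2$.

A better point $u$ is available when $\mu_j$ is small. The inequality $\|\lambda-p^{j-1}\|\ge a-\dist(\lambda,\Lambda)$ implies
\[
\D_j(\lambda)\ge\D_j^*-a\dist(\lambda,\Lambda).
\]
Let $n$ be the least integer with $2^n\ge64MH^2d$, and assume $J>n$. If $j\le J-n$, then $\mu_jaH\le1$. Proposition~\ref{p:shift} with $b=0$ then gives a point $u$ for which the last term in \eqref{eq:stage} is at most $M\mu_jH^2a^2\le a^2/64$. With $\kappa:=3MR\,2^{-J}$, we conclude that
\begin{equation}\label{eq:rec}
e_j\le\kappa4^{-j}+\begin{cases}e_{j-1}/8,&1\le j\le J-n,\\ e_{j-1},&J-n<j\le J.\end{cases}
\end{equation}

\emph{Step 3: the centers.} Induction in \eqref{eq:rec} gives $e_j\le2\kappa4^{-j}+8^{-j}e_0$ for $j\le J-n$. The last $n$ stages add at most $\kappa4^{-(J-n)}$. Hence
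\[
e_j\le8^n\big(3\kappa4^{-j}+8^{-j}e_0\big)\qquad(0\le j\le J).
\]
Since $n$ does not depend on $J$, this bound and \eqref{eq:e0} yield
\begin{equation}\label{eq:centers}
e_{J-1}+e_J\le\frac CN,\qquad\sum_{j=0}^Je_j\le8^n(4\kappa+2e_0)\longrightarrow0\quad(J\to\infty).
\end{equation}
With \eqref{eq:ej}, this proves both claims about $p^J$, and it shows that $\pi^{J-1}\to\lambda^\dagger$. Since $\lambda^\dagger\in\ri\Lambda$, there is a fixed $\delta>0$ such that $\pi^{J-1}$ is $\delta$-central for all large $J$.

\emph{Step 4: the output.} The last stage of part~1 has $\mu_J=1$ and takes $N$ steps. Apply \eqref{eq:AGrate} with $u=x^*$, where the smoothed value is at most $\varphi^*$. For every $\lambda\in Q$, we obtain
\begin{align*}
\Lag(x^J,\lambda)-\varphi^*&\le\frac{4M^2R^2}{N^2}+\frac12\|\lambda-p^{J-1}\|^2\\
&\le\frac{4M^2R^2}{N^2}+e_{J-1}^2+\|\lambda-\pi^{J-1}\|^2 .
\end{align*}
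By \eqref{eq:centers}, this is \eqref{eq:AL} with $\lambda^\circ=\pi^{J-1}$ and $\epsilon=C/N^2$. Proposition~\ref{p:recover} and Lemma~\ref{l:finish} now give $\varphi(\hat x)-\varphi^*\le C/N^2$.

Finally, the runs $1,\dots,J+1$ take fewer than $28\cdot8^J$ steps in total. So the last run completed after $k\ge24$ steps has $N\ge k/28$.
\end{proof}

\begin{remark}
The constant depends on the functions $g_i$ only through $M$, $R$, the constant $H$ of Lemma~\ref{l:hoffman} and the position of $\lambda^\dagger$ inside $\Lambda$. The last two are determined by the values and gradients of the $g_i$ at one minimizer. The growth of $\varphi$ around $S$ plays no role.
\end{remark}

\section{Applications}\label{s:app}

\subsection{Multiobjective optimization}

Let $\varphi=\max_ig_i$ be the Chebyshev scalarization of convex objectives satisfying Hypothesis~\ref{h:data} with $Q=\Delta_m$. Its minimizers are weakly Pareto optimal. With log-sum-exp smoothing, $\alpha\ge3$ and $\mu(t)=ct^{-r}$, $1<r\le2$, Theorem~\ref{t:conv} gives weak convergence to such a minimizer. Theorem~\ref{t:main} minimizes the scalarization at the rate $\OO(k^{-2})$. Apart from evaluating $g$ and one weighted sum of gradients, a step requires only a softmax or a projection onto the simplex, and a projection onto a ball.

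\subsection{Distributionally robust optimization}

Let $g_i$ be the cost of scenario $i$, and let $Q=\{p\in\Delta_m:Ap=b\}$ be a moment-constrained ambiguity set. The Kullback--Leibler divergence from a strictly positive prior is an entropic penalty on $Q$, and $\Lambda$ is the set of least favorable distributions. Under Hypothesis~\ref{h:data}, Theorem~\ref{t:main} produces a decision whose worst-case cost is optimal within $\OO(k^{-2})$. It also produces distributions within $\OO(k^{-1})$ of $\Lambda$, which converge to the least favorable distribution with the smallest divergence from the prior.

\subsection{Smooth convex programming}

\begin{corollary}
Let $f,h_1,\dots,h_q$ be convex and Fr\'echet differentiable, with gradients Lipschitz on bounded sets. Suppose that the problem of minimizing $f$ subject to $h_i\le0$ has a KKT pair $(x^*,\nu^*)$, and let $\rho\ge\|\nu^*\|_1+1$. Apply the successive runs of Theorem~\ref{t:main} to $\varphi:=\max\{f,f+\rho h_1,\dots,f+\rho h_q\}$. After $k$ steps,
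\[
|f(\hat x)-f(x^*)|+\max_i\big(h_i(\hat x)\big)_+=\OO(k^{-2}).
\]
\end{corollary}

\begin{proof}
Put $V:=\max_i(h_i)_+$, so that $\varphi=f+\rho V$. The KKT conditions give $f\ge f(x^*)-\|\nu^*\|_1V$. Hence $\varphi-f(x^*)\ge V$, the point $x^*$ minimizes $\varphi$, and $\varphi^*=f(x^*)$. The claim follows from $V\le\varphi-\varphi^*$ and $-\rho V\le f-f(x^*)\le\varphi-\varphi^*$.
\end{proof}

\section{Concluding Remarks}

For a polytope $Q$ and data with gradients Lipschitz on bounded sets, the part of the smoothing error that matters is quadratic in $\mu$ for Lipschitz penalties, and quadratic up to a logarithm for entropic ones. This identifies $\int^\infty t\mu(t)^2dt$ as the quantity that governs convergence of the inertial system under regular schedules. It also allows the accelerated rate to be attained by explicit steps.

The constant in Theorem~\ref{t:main} may be large. We have not optimized it, and we have not tested the algorithm numerically. Its optimal dependence on $H$ remains open, as does the existence of a method with the same rate that uses no restarts. We also do not know whether the logarithm in \eqref{eq:square} is necessary for entropic penalties. By Remark~\ref{r:poly}, extending second-order accuracy to curved sets $Q$ will require further assumptions.

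\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 32, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Entropic penalties}\label{a:ent}

Let $\psi(a):=a\log a$, with $\psi(0)=0$, and let $A\ge1$ bound all the $c_j$ on $Q$. The function $\psi$ is $(1/A)$-strongly convex on $[0,A]$. Since $Q$ contains no line, the map $\lambda\mapsto(c_j(\lambda))_j$ is injective on $E$. Hence $\sum_j\psi(c_j)$ is strongly convex on $Q$, and adding a constant makes it a penalty.

For $0<\mu\le1/e$ and $0<a\le A$, we have
\[
|\psi'(a)|\le C\log(1/\mu)+\big(\log(\mu/a)\big)_+ .
\]
The integral of the last term over $(0,A]$ is $\mu$. Integrating between $c_j(\lambda)$ and $c_j(\lambda')$ and summing over $j$ proves \eqref{eq:modulus}.

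Finally, suppose that $c_j(\lambda^\dagger)=0<c_j(\lambda^*)$ for some $j$ and some $\lambda^*\in\Lambda$. The directional derivative of $\D$ at $\lambda^\dagger$ towards $\lambda^*$ would then be $-\infty$, which contradicts minimality. Thus every $c_j$ that vanishes at $\lambda^\dagger$ vanishes on all of $\Lambda$. By \eqref{eq:Lambda}, the set $\Lambda$ is defined by the inequalities $c_j\ge0$ inside an affine subspace. Therefore $\lambda^\dagger\in\ri\Lambda$.

\subsection{Proof of the estimate (\ref{eq:AGrate})}\label{a:AG}

Write $f:=\varphi_\mu$, $A_k:=k(k+1)/2$ and $l_k(w):=f(y_k)+\langle\nabla f(y_k),w-y_k\rangle$. All iterates lie in $B$, and $w_{k+1}-y_k=2(z_{k+1}-z_k)/(k+2)$. The descent lemma and convexity give
\[
A_{k+1}f(w_{k+1})\le A_kf(w_k)+(k+1)l_k(z_{k+1})+L\|z_{k+1}-z_k\|^2 .
\]
The point $z_{k+1}$ minimizes $(k+1)l_k+L\|\cdot-z_k\|^2$ on $B$. For $u\in B$, the last two terms therefore add up to at most
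\[
(k+1)f(u)+L\|u-z_k\|^2-L\|u-z_{k+1}\|^2 .
\]
Hence $A_k(f(w_k)-f(u))+L\|u-z_k\|^2$ is nonincreasing in $k$. This gives $f(w_N)-f(u)\le2L\|u-z\|^2/N^2$, which is \eqref{eq:AGrate}. \qed

\subsection{Proof of Theorem \ref{t:sharp}}\label{a:sharp}

We construct a segment of minimizers along which a force of order $\mu^2$ changes direction infinitely often. Write $x=(y,w)\in\R^2$.

\emph{Step 1: the functions.} Choose successive time intervals $[a_n,b_n]$, with $a_n\to\infty$, such that
\[
\int_{2a_n}^{b_n/2}t\mu(t)^2\,dt\ge1,\qquad\mu(a_{n+1})\le\frac{\mu(b_n)}{10}.
\]
Consecutive intervals $W_n:=[\mu(b_n)/10,\ \mu(a_n)/4]$ are separated by a factor of at least $4$. By interpolating in the variable $\log|w|$, we obtain a smooth even function $\Sigma\colon\R\setminus\{0\}\to[-1,1]$ such that $\Sigma=(-1)^n$ on $W_n$ and $|w\Sigma'(w)|+|w^2\Sigma''(w)|$ is bounded.

Let $\chi\ge0$ and $\rho$ be smooth and compactly supported, with $\chi=1$ on $[-3,3]$ and $\rho(w)=w$ on $[-1,1]$. Put
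\[
P(y,w):=\chi(y)\rho(w)^2\big(y-\Sigma(w)\big)^2,\qquad P(y,0):=0 .
\]
For $w\ne0$, the second derivatives of $P$ are bounded and $\|\nabla P\|+|P_{yw}|\le C|\rho(w)|$. Hence $P$ is $C^1$ with a Lipschitz gradient. For $\epsilon>0$, define
\[
h(y,w):=w^2+(|y|-2)_+^2+\epsilon P(y,w).
\]
For $w\neq0$ and $|y|>2$, the Hessian of $h$ is $2I+\OO(\epsilon)$. For $w\neq0$ and $|y|<2$, we have
\[
h_{yy}=2\epsilon\rho^2,\qquad h_{ww}=2+\OO(\epsilon),\qquad h_{yw}^2\le C^2\epsilon^2\rho^2 .
\]
Fix $\epsilon$ so small that the Hessian is positive semidefinite in both regions. Then $h$ is convex, since its gradient is Lipschitz. Set
\[
g_1:=h+w,\qquad g_2:=h-2w .
\]
We have $\varphi^*=0$ and $S=[-2,2]\times\{0\}$. By \eqref{eq:Lambda}, $\Lambda=\{(\frac23,\frac13)\}$.

\emph{Step 2: the transverse motion.} Let $x(\cdot)$ solve \eqref{eq:inertial}. The nondecreasing function $t^2\mu(t)$ is unbounded, since otherwise $\int^\infty t\mu^2dt$ would be finite. By Proposition~\ref{p:energy} and \eqref{eq:basic}, $\varphi(x(t))\to0$ and $\lambda(t)\to(\frac23,\frac13)$. For large $t$, the optimality condition for $\lambda(t)$ reads $3w=\mu(\lambda_1-\lambda_2)$ for the quadratic penalty and $3w=\mu\log(\lambda_1/\lambda_2)$ for the entropy. Thus $w/\mu$ tends to $1/9$ or to $(\log2)/3$. In both cases,
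\[
\mu(t)/10\le w(t)\le\mu(t)/4\qquad\text{for large }t .
\]
In particular, $\Sigma(w(t))=(-1)^n$ on $[a_n,b_n]$ for large $n$.

\emph{Step 3: the motion along $S$.} Suppose that $x(t)$ converges. Its limit $(y_\infty,0)$ belongs to $S$. Put $\Gamma(t):=t\dot y(t)+(\alpha-1)y(t)$. For large $t$, the first component of \eqref{eq:inertial} gives
\[
\dot\Gamma=-t\,h_y=-2t\Big(\operatorname{sign}(y)(|y|-2)_++\epsilon w^2\big(y-\Sigma(w)\big)\Big).
\]
Apply the mean value theorem to $y$ as a function of $\log t$. It provides times $a_n'\in[a_n,2a_n]$ and $b_n'\in[b_n/2,b_n]$ along which $t\dot y\to0$. Consequently,
\[
\Gamma(b_n')-\Gamma(a_n')\longrightarrow0 .
\]
Suppose first that $y_\infty\ge0$. For large odd $n$, we have $y\ge-1/2$ and $\Sigma(w)=-1$ on $[a_n,b_n]$. Hence $\dot\Gamma\le-\epsilon t\mu^2/100$ on this interval, and $\Gamma(b_n')-\Gamma(a_n')\le-\epsilon/100$. If $y_\infty<0$, the same argument for large even $n$ gives $\Gamma(b_n')-\Gamma(a_n')\ge\epsilon/100$. Both cases are contradictory, so $x(t)$ does not converge. \qed

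\end{document}
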